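\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,framed,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Sopt}{\mathcal{S}_{\mathrm{opt}}}
\newcommand{\Shat}{\hat{\mathcal{S}}_{\mathrm{opt}}}
\newcommand{\Fopt}{\mathrm{F}_{\mathrm{opt}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\FN}[1]{\|#1\|_{\mathrm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\csum}{\sum_{a(i)\ne a(j)}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{\bf Dimensionality Reduction that Preserves the Optimal $k$-means Clustering}
\author{Claude}
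\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature selection, random projections and the singular value decomposition (SVD) all preserve the \emph{cost} of $k$-means clustering with a number of features that does not depend on the number $m$ of points. We ask how many features are needed to preserve the optimal \emph{clustering} itself, with every point in its correct cluster. Conditioning is measured in the sense of Bilu and Linial: a dataset is $\varepsilon$-stable if its optimal clustering survives every change of the squared pairwise distances by factors in $[1,1+\varepsilon]$. For such data the known bound is $O(\log(m)/\varepsilon^2)$, from the Johnson--Lindenstrauss lemma.

We remove the dependence on $m$. The top $O(k/\varepsilon^3)$ singular vectors preserve the optimal clustering exactly, and this bound is tight for the SVD. A nonlinear map, computable in polynomial time, preserves it exactly with only $O(\log(k/\varepsilon)/\varepsilon^2)$ features, whereas linear maps need $\Omega(k)$. The other two classical methods cannot avoid $m$: oblivious linear maps need $\Theta(\log(m)/\varepsilon^2)$ features, and feature selection needs $\Theta(\sqrt m)$ features for fixed $k$ and small fixed $\varepsilon$. We also prove a backward error bound for random projections that holds for every dataset.
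\end{abstract}

\section{Introduction}

High-dimensional data are usually clustered in two steps. One first selects or constructs a few features, and then runs a $k$-means algorithm on them. The output of this procedure is a partition of the points, and a user would like to know whether the first step has changed it.

Let the rows of $A\in\R^{m\times n}$ be points $p_1,\dots,p_m$, and let $2\le k<m$. For a partition $\cS$ of the points into at most $k$ clusters, the $k$-means cost $\cF(A,\cS)$ is the sum of the squared distances from the points to the centroids of their clusters. Let $\Sopt$ be a partition of least cost and let $\Fopt$ be that cost. A dimensionality reduction method replaces $A$ by a matrix $C\in\R^{m\times r}$, which has its own optimal partition $\Shat$. The standard guarantee is
\[
\cF(A,\Shat)\le\gamma\,\Fopt .
\]
Boutsidis, Zouzias, Mahoney and Drineas~\cite{BZMD} proved guarantees of this form for feature selection, random projections and approximate SVD, with $r$ independent of $m$ and $n$. They noted that a comparison of the partitions $\Shat$ and $\Sopt$ would be of much greater interest, and that their methods did not provide one. This paper makes that comparison.

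We say that $C$ \emph{preserves} the optimal clustering if $\Sopt$ is the unique optimal partition of the rows of $C$. A cost guarantee alone cannot give this. Moving one point typically changes the cost by about $\Fopt/m$, so one would need $\gamma=1+O(1/m)$.

The number of features must depend on how close the input is to a tie. We use the measure of Bilu and Linial~\cite{BL}. The data are \emph{$\varepsilon$-stable} if $\Sopt$ remains the unique optimum when each squared pairwise distance is multiplied by an arbitrary factor in $[1,1+\varepsilon]$ (Definition~\ref{def:stable}). Every dataset with a unique optimum is $\varepsilon$-stable for some $\varepsilon>0$, so $1/\varepsilon$ is a condition number. The Johnson--Lindenstrauss lemma~\cite{JL} shows at once that $O(\log(m)/\varepsilon^2)$ random features preserve the optimal clustering. We determine, for each of the three methods of~\cite{BZMD}, whether the dependence on $m$ can be removed. Table~\ref{tb} shows that the three answers are different.

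\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
& \textbf{Cost within $1+\varepsilon$} & \multicolumn{3}{c|}{\textbf{$\Shat=\Sopt$ on $\varepsilon$-stable data}}\\
\cline{3-5}
\textbf{Method} & \textbf{(prior work)} & \textbf{Sufficient} & \textbf{Necessary} & \textbf{Theorem}\\
\hline
Feature selection & $O(k/\varepsilon^2)$ \cite{CEMMP} & $O(\sqrt{km\log k}/\varepsilon+k^2/\varepsilon^4)$ & $\Omega(\sqrt{km})$ & \ref{thm:select}\\
Random projection & $O(\log(k/\varepsilon)/\varepsilon^2)$ \cite{MMR} & $O(\log(m)/\varepsilon^2)$ \cite{JL} & $\Omega(\log(m)/\varepsilon^2)$ & \ref{thm:rp}\\
SVD & $\lceil k/\varepsilon\rceil$ \cite{CEMMP} & $O(k/\varepsilon^3)$ & $\Omega(k/\varepsilon^3)$ & \ref{thm:svd}\\
Corrected projection & & $O(\log(k/\varepsilon)/\varepsilon^2)$ & & \ref{thm:nonlinear}\\
\hline
\end{tabular}
\caption{\footnotesize The number of features needed to preserve the cost and to preserve the optimal clustering. The corrected projection is nonlinear.}
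\label{tb}
\end{table}

\subsection{Prior Work}

Drineas et al.~\cite{DFKVV} showed that $k$ singular vectors preserve the cost within a factor $2$. The constant factors of~\cite{DFKVV,BZMD} were improved to $1+\varepsilon$ in~\cite{FSS,CEMMP}. The dimension of a random projection was then reduced to $O(\log(k/\varepsilon)/\varepsilon^2)$ by Makarychev, Makarychev and Razenshteyn~\cite{MMR}; see also~\cite{BBCGS}. All of these results concern costs.

Under separation conditions, a partition of nearly optimal cost agrees with the optimal one on most points~\cite{ORSS,Mei}. Liu and Tan~\cite{LT} bound the fraction of points on which $\Shat$ and $\Sopt$ differ for samples from separated mixtures. Kumar and Kannan~\cite{KK} and Awasthi and Sheffet~\cite{AS} recover a target clustering by an SVD followed by Lloyd iterations in the original space. They assume that the centroids are far apart relative to the spectral norm of the noise.

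Stability under perturbations was introduced in~\cite{BL} and brought to center-based clustering in~\cite{ABS}. The work closest to ours is that of K{\l}opotek~\cite{Klo} and of Cohen-Addad and Schwiegelshohn~\cite{CS}. They apply the Johnson--Lindenstrauss lemma to stable instances, with a dimension logarithmic in $m$. We know of no earlier efficient reduction that preserves the optimal clustering of all $\varepsilon$-stable data in a dimension independent of $m$ and $n$.

\subsection{Summary of our Contributions}

Our two main results are exact reductions whose dimension depends only on $k$ and $\varepsilon$. Theorem~\ref{thm:svd} shows that the ordinary SVD, with $O(k/\varepsilon^3)$ features, gives $\Shat=\Sopt$. The bound is optimal for the SVD for every $k\ge3$. No assumption is made on the cluster sizes, and no post-processing is needed. Theorem~\ref{thm:nonlinear} obtains $\Shat=\Sopt$ with $O(\log(k/\varepsilon)/\varepsilon^2)$ features, the dimension that~\cite{MMR} uses to preserve costs. The map is a random projection in which a few rows are corrected afterwards. Nonlinearity is necessary, since every linear map needs $\Omega(k)$ features on some stable input.

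For plain random projections, Theorem~\ref{thm:backward} shows that on \emph{every} dataset the projected costs equal the costs of a slightly perturbed input, up to an error that is exponentially small in the dimension. On stable data the misplaced fraction of each cluster is therefore exponentially small. Making it zero takes $\Omega(\log(m)/\varepsilon^2)$ features for any oblivious linear map (Theorem~\ref{thm:rp}).

Finally, Theorem~\ref{thm:select} shows that exact feature selection takes about $\sqrt{km}$ features. For fixed $\varepsilon$ and $m\ge k^3$, its upper and lower bounds differ by a factor $O(\sqrt{\log k})$.

\section{Linear Algebraic Formulation and our Approach}

\subsection{Linear Algebraic Formulation of Stability}

To a partition $\cS$ we attach the $m\times m$ matrix $P$ with $P_{ij}=1/|T|$ if $i$ and $j$ lie in the same cluster $T$, and $P_{ij}=0$ otherwise. It is an orthogonal projection of rank at most $k$, and its rows sum to one. With $D_{ij}=\norm{p_i-p_j}^2$,
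\[
\cF(A,\cS)=\FN{(I-P)A}^2=\tfrac12\sum_{i,j}P_{ij}D_{ij}.
\]
For a symmetric matrix $W$ we put $\cF_W(\cS)=\frac12\sum_{i,j}P_{ij}W_{ij}$.

\begin{definition}\label{def:stable}
Let $0<\varepsilon\le1$. The matrix $A$ is \emph{$\varepsilon$-stable} if $\Sopt$ is the unique minimizer of $\cF_W$ for every symmetric $W$ with $D_{ij}\le W_{ij}\le(1+\varepsilon)D_{ij}$ for all $i,j$.
\end{definition}

As in~\cite{BL,ABS}, the perturbed distances need not form a metric. Proposition~\ref{prop:euclid} treats the SVD under Euclidean perturbations only.

Let $P^*$ be the matrix of $\Sopt$. The \emph{excess} of $\cS$ is $\ex(\cS)=\cF(A,\cS)-\Fopt=U(\cS)-L(\cS)$, where
\[
U(\cS)=\tfrac12\sum_{i,j}(P_{ij}-P^*_{ij})_+D_{ij},\qquad L(\cS)=\tfrac12\sum_{i,j}(P^*_{ij}-P_{ij})_+D_{ij}.
\]
The perturbation most favorable to $\cS$ inflates exactly the pairs with $P^*_{ij}>P_{ij}$. Hence
\begin{equation}\label{eq:char}
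A\text{ is $\varepsilon$-stable}\iff \ex(\cS)>\varepsilon L(\cS)\ \text{ for all }\cS\ne\Sopt .
\end{equation}
In that case every partition satisfies
\begin{equation}\label{eq:UL}
U(\cS)+L(\cS)=\ex(\cS)+2L(\cS)\le 3\ex(\cS)/\varepsilon .
\end{equation}

\subsection{Our Approach}

The usual analysis bounds the error in the cost of a partition by a fraction of that cost. We bound the error in its \emph{excess} by a fraction of that excess. The link is a quantity $\Phi(\cS)$ that charges $\cS$ only for the pairs that it joins and $\Sopt$ separates. Stability gives $\ex(\cS)=\Omega(\varepsilon\Phi(\cS))$ (Lemma~\ref{lem:growth}). A linear map that meets three conditions lowers the excess by a small multiple of $\varepsilon\Phi(\cS)$ at most (Lemma~\ref{lem:linear}).

Two of these conditions involve only the centroids and a spectral norm, and they are cheap to satisfy. The third asks that the inner products of \emph{every} residual with the centroid differences be preserved, and here the methods part ways. The SVD nearly contains the centroid differences in its range, so it handles all points at once. A random projection needs a union bound over the points. Feature selection must also cope with points whose residual is concentrated on a selected coordinate.

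\section{Preliminaries}

\paragraph{Basic Notation.} Points are row vectors. The letters $K$ and $c$ denote large and small positive absolute constants that may change between occurrences, and $\varepsilon_0>0$ is a sufficiently small absolute constant. We assume $\Fopt>0$, since otherwise there are at most $k$ distinct points.

The clusters of $\Sopt$ are $S_1,\dots,S_k$, with sizes $s_a$ and centroids $\mu_a$. Point $i$ lies in $S_{a(i)}$ and has residual $e_i=p_i-\mu_{a(i)}$. The residuals are the rows of $E=(I-P^*)A$. We write
\[
v_a=\frac1{s_a}\sum_{i\in S_a}\norm{e_i}^2,\quad d_{ab}=\mu_a-\mu_b,\quad \Delta_{ab}=\norm{d_{ab}},\quad \Delta_a=\min_{b\ne a}\Delta_{ab},\quad M=\min_a s_a\Delta_a^2 .
\]
In an optimal partition every point is assigned to a nearest centroid. If the optimum is unique, it has exactly $k$ clusters and every point is \emph{strictly} nearest to its own centroid.

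\subsection{Consequences of Stability}

In this subsection $A$ is $\varepsilon$-stable. Summing over ordered pairs $(i,j)$, define
\[
\Phi(\cS)=\csum P_{ij}\left(\norm{e_i}^2+\Delta_{a(i)a(j)}^2\right).
\]
Since the rows of $P$ sum to one and $1/s_a\le\Delta_{ab}^2/M$,
\begin{equation}\label{eq:trace}
\tr\big(P^*(I-P)\big)=\csum \frac{P_{ij}}{s_{a(i)}}\le\frac{\Phi(\cS)}M .
\end{equation}

The first lemma says that the excess grows linearly with the disagreement.

\begin{lemma}\label{lem:growth}
Every partition satisfies $\Phi(\cS)\le54\ex(\cS)/\varepsilon$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:resid}
\csum P_{ij}\norm{e_i}^2\le2L(\cS).
\end{equation}
Fix a cluster $T$ of $\cS$ that meets $S_a$. Let $X=T\cap S_a$, $Y=S_a\setminus T$ and $g=\sum_{i\in X}\norm{e_i}^2$. The rows $i\in X$ contribute $(1-|X|/|T|)g$ to the left side. We have $\sum_{X\times S_a}D_{ij}\ge s_ag$. We also have $\sum_{X\times Y}D_{ij}\ge|Y|g$. Indeed, this sum is at least $|Y|$ times the sum of squared distances from $X$ to the centroid of $Y$, and $\mu_a$ lies on the segment between the centroids of $X$ and $Y$.

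If $|T|\ge s_a$, the rows $i\in X$ contribute to $2L(\cS)$ the amount
\[
\Big(\frac1{s_a}-\frac1{|T|}\Big)\sum_{X\times S_a}D_{ij}+\frac1{|T|}\sum_{X\times Y}D_{ij}\ \ge\ \Big(1-\frac{|X|}{|T|}\Big)g .
\]
If $|T|<s_a$, the pairs in $X\times Y$ alone contribute at least $|Y|g/s_a\ge(1-|X|/|T|)g$. Summing over $T$ and $a$ proves~\eqref{eq:resid}.

For $i\in S_a$ and $j\in S_b$ we have $\norm{p_j-\mu_b}\le\norm{p_j-\mu_a}$. Hence $\Delta_{ab}^2\le4\norm{p_j-\mu_a}^2\le8D_{ij}+8\norm{e_i}^2$. It follows that $\Phi\le16U+18L$, and~\eqref{eq:UL} finishes the proof.
\end{proof}

The second lemma says that no cluster is negligible and that no point is close to a boundary.

\begin{lemma}\label{lem:margin}
\begin{enumerate}
\item $\Fopt\le2kM/\varepsilon$. In particular $\Fopt/s_a\le(2k/\varepsilon)\Delta_a^2$ for every $a$.
\item For $i\in S_a$ and $b\ne a$, let $\sigma_{ib}^2=\norm{e_i}^2+v_a+v_b+\Delta_{ab}^2$. Then
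\[
\norm{p_i-\mu_b}^2-\norm{p_i-\mu_a}^2\ge\varepsilon\sigma_{ib}^2/24 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Fix $a$ with $v_a>0$. A random bipartition shows that there is a split $S_a=X\cup Y$ with $\sum_{X\times Y}D_{ij}\ge s_a^2v_a/2$. Merge the two clusters that attain $M$, which raises the cost by at most $M$. Then detach $X$ as a new cluster, which does not raise it. The resulting partition has $\ex\le M$ and $L\ge s_av_a/2$. By~\eqref{eq:char}, $s_av_a\le2M/\varepsilon$. Now sum over $a$.

(2) Move $i$ to $S_b$. Keeping the old centroids as centers shows that the excess of the new partition is at most the left side. The pairs containing $i$ give
\[
L\ge\norm{e_i}^2+v_a,\qquad U\ge\frac{s_b}{s_b+1}\big(\norm{p_i-\mu_b}^2+v_b\big)\ge\frac{\Delta_{ab}^2}8+\frac{v_b}2 .
\]
So $\sigma_{ib}^2\le8(U+L)$, and~\eqref{eq:UL} applies.
\end{proof}

The third lemma turns a small excess into agreement of the partitions. Its proof is in the Appendix.

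\begin{lemma}\label{lem:near}
Let $0<\eta\le1/3$ and $\ex(\cS)\le\varepsilon^2\eta\Fopt/(500k)$. Then $\cS$ has $k$ clusters, which can be numbered so that $|T_a\triangle S_a|\le\eta s_a$ for all $a$. Moreover, for any matrix $C$ with $m$ rows, the centroids of its rows over $T_a$ and over $S_a$ are at squared distance at most $2\eta\big(\cF(C,\cS)+\cF(C,\Sopt)\big)/s_a$.
\end{lemma}

The last lemma is our criterion for a linear map to preserve the optimal clustering.

\begin{lemma}\label{lem:linear}
Let $\Theta\in\R^{n\times r}$, $\Gamma=\Theta\Theta\T-I$ and $\theta=\varepsilon/400$. Suppose that for all $a\ne b$ and $i\in S_a$,
\[
\text{\rm(a)}\ \ d_{ab}\Gamma d_{ab}\T\ge-\theta\Delta_{ab}^2,\qquad
\text{\rm(b)}\ \ e_i\Gamma d_{ab}\T\ge-\theta\norm{e_i}\Delta_{ab},\qquad
\text{\rm(c)}\ \ E\Gamma E\T\preceq\theta M I .
\]
Then $\cF(A\Theta,\cS)-\cF(A\Theta,\Sopt)\ge\ex(\cS)/2$ for all $\cS$. Thus $A\Theta$ preserves the optimal clustering.
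\end{lemma}

\begin{proof}
Write $A=B+E$ with $B=P^*A$. Row $i$ of $(I-P)B$ is $\sum_jP_{ij}d_{a(i)a(j)}$. Replacing $A$ by $A\Theta$ changes the excess by
\begin{multline*}
\tr\big((I-P)B\Gamma B\T\big)+2\tr\big((I-P)B\Gamma E\T\big)-\tr\big(PE\Gamma E\T\big)\\
=\csum P_{ij}\Big(\tfrac12d_{a(i)a(j)}+2e_i\Big)\Gamma d_{a(i)a(j)}\T-\tr\big(PE\Gamma E\T\big).
\end{multline*}
By (a) and (b), the sum is at least $-2\theta\Phi(\cS)$. Since $P^*E=0$, condition (c) gives $E\Gamma E\T\preceq\theta M(I-P^*)$. Since $\tr P\le k=\tr P^*$, Eqn.~\eqref{eq:trace} yields
\[
\tr(PE\Gamma E\T)\le\theta M\tr\big(P(I-P^*)\big)\le\theta M\tr\big(P^*(I-P)\big)\le\theta\Phi(\cS).
\]
By Lemma~\ref{lem:growth}, the total loss is at most $3\theta\Phi(\cS)\le\ex(\cS)/2$.
\end{proof}

\subsection{Stable Examples}

Our lower bounds use the following supply of stable data. The proof is in the Appendix.

\begin{lemma}\label{lem:examples}
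Let $c_0=10^{-5}$ and $0<\varepsilon\le c_0/2$.
\begin{enumerate}
\item Let $m$ points of norm at most $2$ form a multiset $S_+$ with centroid $\mu$ and its mirror image $S_-=-S_+$. Suppose that $\norm\mu\ge1/2$ and that $\{S_+,S_-\}$ has cost at most $c_0m$. Suppose also that $\ip p\mu\ge\varepsilon/c_0$ for all $p\in S_+$, and $\ip p\mu\ge1/8$ for all but $\varepsilon m$ of them. Then the data are $\varepsilon$-stable for $k=2$, with optimum $\{S_+,S_-\}$.
\item For a unit vector $u$ and a finite set $\mathcal Z$ of unit vectors, let $\mathcal G(u,\mathcal Z)$ consist of $S_+=\{u\pm\sqrt{c_0}\,z:z\in\mathcal Z\}$ and $S_-=-S_+$. Take $\lfloor k/2\rfloor$ such groups of equal size, and one extra point if $k$ is odd. Place them far enough apart along a new coordinate. The result is $\varepsilon$-stable, and its optimal clusters are the sets $S_\pm$ and the extra point.
\end{enumerate}
\end{lemma}

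\subsection{Partial Colorings and Random Projections}

\begin{lemma}[Rothvoss~\cite{Rot}]\label{lem:color}
There is an absolute constant $\alpha>0$ with the following property. Let $t\ge1/\alpha$, and let $H\subseteq\R^t$ be a subspace of codimension at most $\alpha t$. Let $\mathcal K\subseteq H$ be closed, convex and symmetric, with standard Gaussian measure in $H$ at least $e^{-\alpha t}$. Then $\mathcal K\cap[-1,1]^t$ contains a point with at least $\alpha t$ coordinates equal to $\pm1$.
\end{lemma}

We also use the Khatri--\v{S}id\'ak inequality~\cite{Kha,Sid}. It says that the Gaussian measure of the intersection of a symmetric convex set and a symmetric slab is at least the product of their measures.

\begin{lemma}[\cite{Ach,LMPV}]\label{lem:jl}
Let $R\in\R^{n\times r}$ have independent uniform entries $\pm1/\sqrt r$.
\begin{enumerate}
\item For $x\in\R^n$ and $0<\delta<1$, we have $\big|\norm{xR}^2-\norm x^2\big|\le\delta\norm x^2$ with probability at least $1-2e^{-c\delta^2r}$. Also, $\E\norm{xR}^8\le K\norm x^8$.
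\item For a finite symmetric set $\cV$ of unit vectors, $\E\sup_{w\in\conv\cV}\big|\norm{wR}-\norm w\big|\le K\sqrt{\log|\cV|/r}$.
\end{enumerate}
\end{lemma}

\section{Feature Selection}

A selection of $r$ rescaled features is described by weights $w_j\ge0$, of which $r$ are nonzero. Feature $j$ is multiplied by $\sqrt{w_j}$, so that $\Gamma=\operatorname{diag}(w)-I$ in Lemma~\ref{lem:linear}.

\begin{theorem}\label{thm:select}
\begin{enumerate}
\item Every $\varepsilon$-stable $A$ has $O(\sqrt{km\log k}/\varepsilon+k^2/\varepsilon^4)$ rescaled features that preserve the optimal clustering.
\item For every $k\ge2$ and arbitrarily large $m$, there is an $\varepsilon_0$-stable $A$ for which every such selection has $\Omega(\sqrt{km})$ features.
\end{enumerate}
\end{theorem}

In words, a number of actual features that depends only on $k$ and $\varepsilon$ can preserve the cost, but it cannot preserve the clustering. The first statement asserts existence, and its construction uses $\Sopt$. It shows that the order $\sqrt m$ in the second statement is the true one. Its proof uses repeated partial coloring, as in the sparsifiers of Reis and Rothvoss~\cite{RR}. The additional idea is to freeze the weighted norms of the heaviest residuals in each round.

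\begin{proof}
(1) Let $\hat e_i$ and $\hat d_{ab}$ be the unit vectors along $e_i$ and $d_{ab}$, ignoring the points with $e_i=0$. Let $\ell_j$ be the $j$th diagonal entry of the projection onto the span of the $d_{ab}$. Then $\sum_j\ell_j\le k$ and $\hat d_{ab,j}^2\le\ell_j$. Let $E^{(j)}$ be the $j$th column of $E$, and put $N_i=\sum_jw_j\hat e_{ij}^2$.

Start with $w=(1,\dots,1)$, and let $t$ be the current size of the support of $w$. We maintain
\begin{equation}\label{eq:inv}
\sum_jw_j\ell_j\le k,\qquad\sum_jw_j\norm{E^{(j)}}^2=\Fopt,\qquad\sum_iN_i\le m,\qquad\max_iN_i\le1+\frac{16m}{\alpha t}.
\end{equation}
Let $r_0$ be a large constant times $\sqrt{km\log k}/\varepsilon+k^2/\varepsilon^4$. While $t>r_0$ we perform the following round.

Let $J$ be the set of $j$ in the support with $w_j\ell_j\le4k/t$ and $w_j\norm{E^{(j)}}^2\le4\Fopt/t$. Then $|J|\ge t/2$. We shall replace $w_j$ by $w_j(1+x_j)$ for $j\in J$, where $x\in[-1,1]^J$. Let $H\subseteq\R^J$ be the subspace of those $x$ that leave unchanged the three sums in~\eqref{eq:inv}, all the sums $\sum_jw_jd_{ab,j}^2$, and the $\lfloor\alpha t/8\rfloor$ largest of the $N_i$ (all of them, if there are fewer). Its codimension is at most $3+k^2+\alpha t/8\le\alpha|J|$. Each remaining $N_i$ is at most $8m/(\alpha t)$ and at most doubles. So the update maintains~\eqref{eq:inv}.

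Let $\tau^2=K_1(k/t)(1+m/t)\log k$ for a large constant $K_1$. Let $\mathcal K$ be the set of $x\in H$ such that
\[
\Big\|\sum_{j\in J}x_jw_jE^{(j)}(E^{(j)})\T\Big\|_{\mathrm F}\le\frac{4\Fopt}{\sqrt t}
\quad\text{and}\quad
\Big|\sum_{j\in J}x_jw_j\hat e_{ij}\hat d_{a(i)b,j}\Big|\le\tau\ \text{ for all $i$ and $b\ne a(i)$}.
\]
A standard Gaussian vector in $H$ has covariance at most $I$. For it, the square of the Frobenius norm above has mean at most $\sum_{j\in J}w_j^2\norm{E^{(j)}}^4\le4\Fopt^2/t$. So the first condition has probability at least $3/4$.

The linear form indexed by $(i,b)$ has variance at most $4kN_i/t$. If $N_i>0$, put $\lambda_i^2=\tau^2t/(4kN_i)$. By~\eqref{eq:inv}, $\lambda_i^2\ge(\alpha K_1/64)\log k$. Hence its slab has measure at least $1-e^{-\lambda_i^2/2}\ge\exp(-1/(k\lambda_i^2))$. By the Khatri--\v{S}id\'ak inequality, $\mathcal K$ has measure at least
\[
\tfrac34\exp\Big(-\sum_i\lambda_i^{-2}\Big)\ge\tfrac34\exp\Big(-\frac{4km}{\tau^2t}\Big)\ge\tfrac34\exp\Big(-\frac{4t}{K_1\log k}\Big)\ge e^{-\alpha|J|}.
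\]
Take $x$ from Lemma~\ref{lem:color}, and negate it if necessary so that at least $\alpha|J|/2$ coordinates equal $-1$. The support shrinks to size at most $(1-\alpha/4)t$.

The values of $t$ decrease geometrically. Summing over the rounds, the final weights satisfy
\[
d_{ab}\Gamma d_{ab}\T=0,\qquad
|\hat e_i\Gamma\hat d_{a(i)b}\T|\le K\Big(\sqrt{\frac{k\log k}{r_0}}+\frac{\sqrt{km\log k}}{r_0}\Big)\le\theta,\qquad
\FN{E\Gamma E\T}\le\frac{K\Fopt}{\sqrt{r_0}}\le\theta M .
\]
The last step uses Lemma~\ref{lem:margin}(1). Lemma~\ref{lem:linear} completes the proof.

(2) Use Lemma~\ref{lem:examples}(2), giving each group its own block of $t$ coordinates. In each block let $u=(1,\dots,1)/\sqrt t$ and let $\mathcal Z$ be the standard basis. Then $m=\Theta(kt)$.

Suppose that $r'$ features are selected from some block, with total weight $\omega$. If $r'=0$, two centroids coincide. Otherwise some $j$ in the block has $w_j\ge\omega/r'$. Consider the point of $S_+$ obtained from $u$ by lowering coordinate $j$. Its weighted inner product with $u$ is $\omega/t-\sqrt{c_0/t}\,w_j$. This must be positive, which forces $r'>\sqrt{c_0t}$. Summing over the blocks gives $\Omega(k\sqrt t)=\Omega(\sqrt{km})$ features.
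\end{proof}

\section{Feature Extraction with Random Projections}

In this section $R$ is the sign matrix of Lemma~\ref{lem:jl}. We begin with a result that needs no stability.

\begin{theorem}\label{thm:backward}
Let $A$ be arbitrary, let $0<\delta,\zeta<1$, and let $r\ge K\delta^{-2}\log(k/(\delta\zeta))$. With probability at least $0.99$ there is a symmetric $W$ with $|W_{ij}-D_{ij}|\le\delta D_{ij}$ for all $i,j$, such that
\[
|\cF(AR,\cS)-\cF_W(\cS)|\le\zeta\Fopt\qquad\text{for every partition }\cS .
\]
\end{theorem}

In words, clustering the projected data amounts to clustering a perturbed input, up to a remainder $\zeta$ that enters the dimension only logarithmically. The choice $\zeta=\delta$ recovers the $k$-means theorem of~\cite{MMR}. The idea of treating the distorted pairs as a sparse exceptional set comes from that paper.

\begin{proof}
Let $W_{ij}$ be the point of $[(1-\delta)D_{ij},(1+\delta)D_{ij}]$ nearest to $\norm{(p_i-p_j)R}^2$, and let $H_{ij}$ be the distance between these two numbers. Call a vector $x$ \emph{distorted} if $|\norm{xR}^2-\norm x^2|>\frac\delta2\norm x^2$. This has probability at most $\beta=2e^{-c\delta^2r}$. If $x$ is not distorted, then for every $z$,
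\begin{equation}\label{eq:shift}
\big|\norm{(x+z)R}^2-\norm{x+z}^2\big|\le\delta\norm{x+z}^2+\frac K\delta\big(\norm z^2+\norm{zR}^2\big).
\end{equation}
To see this, bound the cross terms by $\frac\delta4\norm x^2+\frac K\delta(\norm z^2+\norm{zR}^2)$, and use $\frac34\norm x^2\le\norm{x+z}^2+3\norm z^2$.

Let $g_i=\norm{e_i}^2+\norm{e_iR}^2$. Let $\chi_i$ indicate that one of the $k$ vectors $p_i-\mu_b$ is distorted, and let $\chi_{ij}$ indicate that $p_i-p_j$ is distorted. With probability at least $1-k^2\beta$, no $d_{ab}$ is distorted. On this event,
\[
H_{ij}\le\frac K\delta\big(g_i\chi_i+g_j\chi_j+\sqrt{g_ig_j}\,\chi_{ij}\big).
\]
Indeed, we may assume $g_i\ge g_j$, and also $\chi_{ij}=1$, since otherwise $H_{ij}=0$. If $\chi_i=1$, apply~\eqref{eq:shift} to $x=d_{a(i)a(j)}$ and $z=e_i-e_j$ to get $H_{ij}\le Kg_i/\delta$. If $\chi_i=0$, apply it to $x=p_i-\mu_{a(j)}$ and $z=-e_j$ to get $H_{ij}\le Kg_j/\delta$.

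Every $P$ has unit row sums and $\FN P\le\sqrt k$. Therefore, for all partitions simultaneously,
\[
\sum_{i,j}P_{ij}H_{ij}\le\frac K\delta\Big(2\sum_ig_i\chi_i+\sqrt k\Big(\sum_{i,j}g_ig_j\chi_{ij}\Big)^{1/2}\Big).
\]
By Cauchy--Schwarz and Lemma~\ref{lem:jl}(1), $\E g_i\chi_i\le K\norm{e_i}^2\sqrt{k\beta}$ and $\E g_ig_j\chi_{ij}\le K\norm{e_i}^2\norm{e_j}^2\sqrt\beta$. So the right side has mean at most $K\sqrt k\,\beta^{1/4}\Fopt/\delta$. Markov's inequality and the choice of $r$ finish the proof.
\end{proof}

Suppose now that $A$ is $\varepsilon$-stable, and take $\delta=\varepsilon/6$. By~\eqref{eq:UL}, $\cF_W(\cS)-\cF_W(\Sopt)\ge\ex(\cS)-\delta(U+L)\ge\ex(\cS)/2$. On the event of Theorem~\ref{thm:backward} we thus have
\begin{equation}\label{eq:rpex}
\ex(\cS)\le2\big(\cF(AR,\cS)-\cF(AR,\Sopt)\big)+4\zeta\Fopt\qquad\text{for all }\cS .
\end{equation}

\begin{theorem}\label{thm:rp}
\begin{enumerate}
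\item Let $A$ be $\varepsilon$-stable, let $0<\eta\le1/3$, and let $r\ge K\varepsilon^{-2}\log(k/(\varepsilon\eta))$. With probability at least $0.99$, every optimal partition of $AR$ has clusters $T_a$ with $|T_a\triangle S_a|\le\eta s_a$ for all $a$. If $\eta\le c\varepsilon^3/k$, one Lloyd iteration on $A$ turns this partition into $\Sopt$.
\item Let $\varepsilon\le\varepsilon_0$, let $m\ge\varepsilon^{-2}$ be even, and let $n$ be large enough. Let $\Theta\in\R^{n\times r}$ be drawn from any fixed distribution, with $r\le c\log(m)/\varepsilon^2$. There is an $\varepsilon$-stable $A$, with $k=2$, such that $A\Theta$ preserves the optimal clustering with probability at most $0.1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Apply~\eqref{eq:rpex} with $\zeta=\varepsilon^2\eta/(2000k)$, and then Lemma~\ref{lem:near} with $C=A$. This gives the first claim. With Lemma~\ref{lem:margin}(1), it also shows that the centroid of $T_a$ in $A$ is within $\xi\Delta_a$ of $\mu_a$, where $\xi=K\sqrt{\eta k/\varepsilon}$. Such a displacement of the centroids changes the margin in Lemma~\ref{lem:margin}(2) by at most $K\xi\sigma_{ib}^2$. For $\eta\le c\varepsilon^3/k$ all the margins stay positive.

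(2) Let $q=\lfloor\varepsilon m/2\rfloor$ and $h=2\varepsilon/c_0$. Draw $u,z_1,\dots,z_q$ independently from $N(0,I/n)$. Let $S_+$ consist of the $2q$ points $hu\pm z_l$ and $m/2-2q$ copies of $u$, and let $S_-=-S_+$. The centroid of $S_+$ is $\lambda u$ with $1-2\varepsilon\le\lambda\le1$. For large $n$ the vectors are nearly orthonormal. So by Lemma~\ref{lem:examples}(1), with probability at least $0.99$ the data are $\varepsilon$-stable with optimum $\{S_+,S_-\}$.

Fix $\Theta\ne0$ and let $G=\Theta\Theta\T$. Preservation requires $|z_lGu\T|<h\,uGu\T$ for all $l$. With probability at least $0.98$,
\[
uGu\T\le\frac{100\tr G}n\qquad\text{and}\qquad\norm{uG}^2\ge\frac{c\tr(G^2)}n\ge\frac{c(\tr G)^2}{rn}.
\]
The first bound is Markov's inequality. The second uses the standard fact that a nonnegative Gaussian quadratic form is below $t$ times its mean with probability at most $\sqrt{et}$. Given such a $u$, the $z_lGu\T$ are independent Gaussians with standard deviation at least $c\,uGu\T/\sqrt r$. With probability at least $0.99$, one of them exceeds $c\sqrt{\log(m)/r}\;uGu\T$ in absolute value. By the bound on $r$, this is more than $h\,uGu\T$.

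So with probability at least $0.96$ the data are stable and their optimum is not preserved. Averaging over $\Theta$ and then fixing the data gives the claim.
\end{proof}

\subsection{Correcting the Projection}

A random projection fails on only a few points, and Algorithm~1 repairs them without knowing $\Sopt$. It builds a small dictionary $\cV$ of directions from which every $d_{ab}$ can be nearly assembled. It then forces each point to have the correct inner products with the dictionary. The minimax argument behind Step~5 comes from terminal embeddings~\cite{MMMR,NN}. Sampling by squared distances to estimate unknown centroids is used in~\cite{JKS}.

\begin{framed}
\noindent\textbf{Algorithm 1: Corrected Random Projection.}\\
\textbf{Input:} $A\in\R^{m\times n}$, $k$ and $\varepsilon$.\quad\textbf{Output:} $C\in\R^{m\times r}$.\\
Set $\delta=c\varepsilon$, $N=\lceil K_1k^3/\varepsilon^3\rceil$ and $r=\lceil K_2\varepsilon^{-2}\log(k/\varepsilon)\rceil$, choosing the constants in this order.
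\begin{enumerate}
\item Choose $k$ seeds by $k$-means++~\cite{AV}.
\item Draw $N$ points independently, with probability proportional to the squared distance to these seeds, and add them to the seeds. Let $o_i$ be the seed nearest to $p_i$, and let $z_i=p_i-o_i$.
\item Draw $N$ indices independently, with probabilities $q_i$ proportional to $\norm{z_i}^2$ (none if all $z_i=0$). Let $\cV$ consist of the unit vectors, with both signs, along the sampled $z_i$ and along the nonzero differences of seeds.
\item Draw the sign matrix $R\in\R^{n\times r}$.
\item For each $i$, find $u_i\in\R^r$ with
\[
\norm{u_i}\le2\norm{z_i}\quad\text{and}\quad|\ip{u_i}{vR}-\ip{z_i}v|\le\delta\norm{z_i}\ \text{ for all }v\in\cV .
\]
Use $u_i=z_iR$ if it qualifies, and $u_i=0$ if no solution is found.
\item Return the matrix $C$ with rows $y_i=o_iR+u_i$.
\end{enumerate}
\end{framed}

\begin{theorem}\label{thm:nonlinear}
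\begin{enumerate}
\item Algorithm~1 runs in polynomial time and returns $r=O(\log(k/\varepsilon)/\varepsilon^2)$ features. If $A$ is $\varepsilon$-stable, they preserve the optimal clustering with probability at least $0.9$.
\item For every $k\ge2$ there is an $\varepsilon_0$-stable $A$ such that $A\Theta$ preserves the optimal clustering only if $\Theta$ has rank $\Omega(k)$.
\end{enumerate}
\end{theorem}

In words, logarithmically many features in $k$ place every one of the $m$ points correctly, and no linear map can do the same.

\begin{proof}
(1) We condition on seven events, each of which fails with probability at most $0.01$.

\emph{The seeds.} By~\cite{AV} and Markov's inequality, the seeds of Step~1 have cost at most $Kk\Fopt\le Kk^2M/\varepsilon$. Let $\rho_a^2=v_a+\Delta_a^2$, and suppose that no seed of Step~1 is within $3\rho_a$ of $\mu_a$. At least half of $S_a$ lies within $\sqrt2\rho_a$ of $\mu_a$, and these points contribute at least $s_a\rho_a^2/2\ge M/2$ to the cost. Each draw of Step~2 picks one of them with probability at least $c\varepsilon/k^2$. So we may assume that every $\mu_a$ has a seed within $3\rho_a$. Then
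\begin{equation}\label{eq:z}
\norm{z_i}\le\norm{e_i}+3\rho_a\ \ (i\in S_a),\qquad\frac1{s_a}\sum_{i\in S_a}\norm{z_i}\le4\rho_a,\qquad\sum_i\norm{z_i}^2\le Kk\Fopt .
\end{equation}

\emph{The dictionary.} Let $\bar z_a$ be the mean of the $z_i$ over $S_a$. Its unbiased estimate $\tilde z_a$ is the sum of $z_i/(Ns_aq_i)$ over the draws $i$ of Step~3 that fall in $S_a$. By~\eqref{eq:z} and Lemma~\ref{lem:margin}(1),
\[
\E\norm{\tilde z_a-\bar z_a}^2\le\frac{\sum_i\norm{z_i}^2}{Ns_a}\le\frac{Kk^2\Delta_a^2}{\varepsilon N}.
\]
The same variance bound holds for the estimate with $\norm{z_i}$ in place of $z_i$. By Chebyshev's inequality we may assume, for all $a$, that $\norm{\tilde z_a-\bar z_a}\le\delta\Delta_a$ and $\tilde z_a\in5\rho_a\conv\cV$.

The vector $d_{ab}-\bar z_a+\bar z_b$ is the mean of $o_i-o_j$ over $S_a\times S_b$. The mean of $\norm{o_i-o_j}$ over these pairs is at most $\Delta_{ab}+5\rho_a+5\rho_b$. Hence
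\begin{equation}\label{eq:dict}
d_{ab}=w_{ab}+(\bar z_a-\tilde z_a)-(\bar z_b-\tilde z_b),\qquad w_{ab}\in(\Delta_{ab}+10\rho_a+10\rho_b)\conv\cV .
\end{equation}

\emph{The projection.} Let $\eta=c\varepsilon^3/k$ and $\zeta=c\varepsilon^2\eta/k$. For large $K_2$ we may assume the following four statements.
\begin{enumerate}
\item[(i)] $|\norm{wR}-\norm w|\le\delta/2$ for all $w\in\conv\cV$.
\item[(ii)] $R$ preserves within $1\pm\delta$ the squared lengths of all $\bar z_a-\tilde z_a$, and of all $o-\mu_a$ with $o$ a seed.
\item[(iii)] Eqn.~\eqref{eq:rpex} holds, and $\cF(AR,\Sopt)\le2\Fopt$.
\item[(iv)] $\FN{C-AR}^2\le\zeta^2\Fopt$.
\end{enumerate}
Statements (i) and (ii) follow from Lemma~\ref{lem:jl}, and (iii) from Theorem~\ref{thm:backward}. For (iv), polarization and Lemma~\ref{lem:jl}(1) show that $z_iR$ fails the test of Step~5 with probability at most $\beta=K|\cV|e^{-c\delta^2r}$. Thus $\E\norm{u_i-z_iR}^2\le K\sqrt\beta\,\norm{z_i}^2$. Now use~\eqref{eq:z} and Markov's inequality.

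By the minimax theorem and (i),
\[
\min_{\norm u\le\norm{z_i}}\ \max_{w\in\conv\cV}\big(\ip{z_i}w-\ip u{wR}\big)=\max_{w\in\conv\cV}\big(\ip{z_i}w-\norm{z_i}\norm{wR}\big)\le\frac\delta2\norm{z_i}.
\]
Since $\cV$ is symmetric, the convex program of Step~5 is feasible with a factor $2$ to spare in every constraint. It can therefore be solved in polynomial time.

\emph{Every point keeps its margin.} Fix $i\in S_a$ and $b\ne a$, and let $\sigma=\sigma_{ib}$. Then $\rho_a,\rho_b\le\sigma$. By~\eqref{eq:z}, the vectors $z_i$, $o_i-\mu_a$ and $o_i-\mu_b$ have length at most $K\sigma$. Compare
\begin{align*}
\norm{p_i-\mu_b}^2-\norm{p_i-\mu_a}^2&=\norm{o_i-\mu_b}^2-\norm{o_i-\mu_a}^2+2\ip{z_i}{d_{ab}},\\
\norm{y_i-\mu_bR}^2-\norm{y_i-\mu_aR}^2&=\norm{(o_i-\mu_b)R}^2-\norm{(o_i-\mu_a)R}^2+2\ip{u_i}{d_{ab}R}.
\end{align*}
By (ii), the squared lengths on the right agree up to $K\delta\sigma^2$. So do the inner products: in~\eqref{eq:dict}, use Step~5 for $w_{ab}$, and Cauchy--Schwarz and (ii) for the two error terms. If $\delta/\varepsilon$ is small enough, Lemma~\ref{lem:margin}(2) gives
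\begin{equation}\label{eq:newmargin}
\norm{y_i-\mu_bR}^2-\norm{y_i-\mu_aR}^2\ge\varepsilon\sigma^2/48,
\end{equation}
and both distances on the left are at most $K\sigma$.

\emph{The optimum is $\Sopt$.} Let $\cS$ be any optimal partition of $C$. For a fixed partition, the square root of the cost is $1$-Lipschitz in the Frobenius norm. So (iii) and (iv) give
\[
\cF(C,\cS)\le\cF(C,\Sopt)\le K\Fopt,\qquad\cF(AR,\cS)\le\cF(AR,\Sopt)+K\zeta\Fopt .
\]
By~\eqref{eq:rpex}, $\ex(\cS)\le K\zeta\Fopt$, and Lemma~\ref{lem:near} applies with our $\eta$. By that lemma and (iv), the centroid of the $y_i$ over $T_a$ is within
\[
K(\sqrt\eta+\zeta)\sqrt{\Fopt/s_a}\le K\sqrt{\eta k/\varepsilon}\;\Delta_a
\]
of $\mu_aR$. By the choice of $\eta$, this is a small multiple of $\varepsilon\Delta_a$. Eqn.~\eqref{eq:newmargin} then shows that each $y_i$ is strictly nearest to the centroid of $T_{a(i)}$. An optimal partition assigns every point to a nearest centroid, so $\cS=\Sopt$.

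(2) Let $q=\lfloor k/2\rfloor$. Use Lemma~\ref{lem:examples}(2) with the groups $\mathcal G(u,\mathcal Z)$, where $u$ runs over the standard basis of $\R^q$ and $\mathcal Z$ is a $\frac12$-net of the unit sphere. Before translation, $\conv S_+$ contains the ball of radius $\sqrt{c_0}/2$ around $u$.

If $\Theta$ has rank $r$, its kernel in $\R^q$ has codimension at most $r$. So some basis vector $u$ is within $\sqrt{r/q}$ of the kernel. If $r<c_0q/4$, then in this group $\conv S_+$ contains a kernel vector $y$, and $\conv S_-$ contains $-y$. The images of the two hulls meet, which is impossible for a unique optimum.
\end{proof}

\section{Feature Extraction with the SVD}

\begin{framed}
\noindent\textbf{Algorithm 2: SVD Features.}\\
\textbf{Input:} $A\in\R^{m\times n}$, $k$ and $\varepsilon$.\quad\textbf{Output:} $C\in\R^{m\times r}$.
\begin{enumerate}
\item Set $\theta=\varepsilon/400$ and $r=\min\{n,\ k+\lceil4k/(\theta^2\varepsilon)\rceil\}$.
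\item Let $Z\in\R^{n\times r}$ contain the top $r$ right singular vectors of $A$. Return $C=AZ$.
\end{enumerate}
\end{framed}

\begin{theorem}\label{thm:svd}
\begin{enumerate}
\item If $A$ is $\varepsilon$-stable, the $O(k/\varepsilon^3)$ features of Algorithm~2 preserve the optimal clustering, and $C$ is $(\varepsilon/2)$-stable. The same holds for every $Z$ with orthonormal columns and
\begin{equation}\label{eq:spec}
\norm{A-AZZ\T}_2^2\le\theta^2\varepsilon\Fopt/(4k).
\end{equation}
\item For every $k\ge3$ and $\varepsilon\le\varepsilon_0$, there is an $\varepsilon$-stable $A$ whose top $r$ singular vectors do not preserve the optimal clustering for any $r\le ck/\varepsilon^3$.
\end{enumerate}
\end{theorem}

In words, principal component analysis followed by exact $k$-means returns precisely the clustering of the full data, however many points there are. An approximate SVD is enough. Frequent Directions~\cite{GLPW} computes, in $O(mnr)$ time, a matrix $B$ with $r$ rows and $0\preceq A\T A-B\T B\preceq\FN{A-A_k}^2I/(r-k)$, where $A_k$ is the best rank-$k$ approximation of $A$. An orthonormal basis of the row space of $B$ satisfies~\eqref{eq:spec}.

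\begin{proof}
(1) The matrix $P^*A$ has rank at most $k$, so $\FN{A-A_k}^2\le\Fopt$. The square of the $(r+1)$st singular value is therefore at most $\Fopt/(r-k)$, or zero if $r=n$. So Algorithm~2 satisfies~\eqref{eq:spec}.

Let $Q=I-ZZ\T$. By~\eqref{eq:spec} and Lemma~\ref{lem:margin}(1), $\norm{AQ}_2^2\le\theta^2M/2$. We have $d_{ab}=xA$ for $x=\mathbf 1_{S_a}/s_a-\mathbf 1_{S_b}/s_b$, and $\norm x^2=1/s_a+1/s_b\le2\Delta_{ab}^2/M$. Hence
\begin{equation}\label{eq:tail}
\norm{d_{ab}Q}^2\le2\norm{AQ}_2^2\,\Delta_{ab}^2/M,
\end{equation}
which gives $\norm{d_{ab}Q}\le\theta\Delta_{ab}$. With $\Gamma=-Q$, this yields conditions (a) and (b) of Lemma~\ref{lem:linear}. Condition (c) holds because $\Gamma\preceq0$. So every $\cS\ne\Sopt$ has excess at least $\ex(\cS)/2>\varepsilon L(\cS)/2$ in $C$. Projection does not increase $L(\cS)$, so $C$ is $(\varepsilon/2)$-stable by~\eqref{eq:char}.

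(2) We hide a direction that matters for one pair of clusters below the noise of all the others. Let $h=4\varepsilon/c_0$ and $\rho=\sqrt{c_0/2}$. In the plane, let $S_+$ consist of $N$ copies each of
\[
(1+\rho,\ h-h/\rho)\qquad\text{and}\qquad(1-\rho,\ h+h/\rho),
\]
together with the two points $(\pm h/2,1)$. Let $S_-=-S_+$. The two columns of this planar group are orthogonal. As $N\to\infty$, the centroid of $S_+$ tends to $(1,h)$, and the cost per point tends to $\rho^2+h^2/\rho^2<c_0$. For large $N$, Lemma~\ref{lem:examples}(1) shows that the group is $\varepsilon$-stable.

Its second column has mean square $\Theta(\varepsilon^2)$. Rescale the group so that this column has squared norm $1/2$. Under any allowed perturbation, using one cluster for the group then costs $\Omega(1/\varepsilon^2)$ more than using $\{S_+,S_-\}$.

Add $k-2$ further groups on fresh coordinates. Each is a centered regular simplex with $t=\lfloor c/\varepsilon^3\rfloor$ vertices and squared edge length $2$. Such a simplex costs $t-1$ as one cluster and $t-2$ as two. Under a perturbation, splitting it saves at most $\varepsilon t+1$. Place all $k-1$ groups far apart along one more coordinate, so that no optimal partition mixes them. For small $c$, the one spare cluster always goes to the planar group. Hence the whole dataset is $\varepsilon$-stable.

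Each group is centered in its own coordinates, so $A\T A$ is block diagonal. The simplices supply $(k-2)(t-1)$ eigenvalues equal to $1$. The second planar coordinate is an eigenvector with eigenvalue $1/2$, so it is discarded whenever $r\le(k-2)(t-1)$. The image of a planar point then depends only on its first coordinate. The point $(-h/2,1)\in S_+$ is now at least as close to the centroid of $S_-$ as to its own, so the optimum is not preserved.
\end{proof}

\paragraph{Discussion.} One may prefer to require stability only under perturbations that keep the data Euclidean. The SVD remains exact under this weaker hypothesis, with $\Fopt/M$ as an explicit parameter. Note that $M$ is at least the difference between the optimal costs for $k-1$ and $k$ clusters.

\begin{proposition}\label{prop:euclid}
Let $0<\varepsilon<1$. Suppose that $\Sopt$ is the unique optimum for all points $p_1',\dots,p_m'\in\R^n$ whose pairwise distances are within factors $1\pm\varepsilon$ of the original ones. Then the top $k+O(\lceil\Fopt/(\varepsilon^4M)\rceil)$ singular vectors preserve the optimal clustering.
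\end{proposition}

\begin{proof}
Fix $a\ne b$. Let $u=d_{ab}/\Delta_{ab}$ and $f(p)=\ip{p-(\mu_a+\mu_b)/2}u$, so that $f\ge0$ on $S_a$ and $f\le0$ on $S_b$. The map $p\mapsto p+\varepsilon f(p)_+u$ is an allowed perturbation, and it moves the bisector of the two centroids to $f=\varepsilon\Delta_{ab}/4$. Hence $f\ge\varepsilon\Delta_{ab}/8$ on $S_a$. In particular, all distances between $S_a$ and $S_b$ are at least $\varepsilon\Delta_{ab}/8$.

By~\eqref{eq:tail}, the stated number of singular vectors gives $\norm{d_{ab}Q}\le\varepsilon^2\Delta_{ab}/8$. So $p_i'=p_i-\mu_{a(i)}Q$ is also an allowed perturbation. Its cost function is $\cF(AZ,\cS)+\cF(EQ,\cS)$, and $\Sopt$ is its unique minimizer. But $\Sopt$ \emph{maximizes} the second term, because $\cF(EQ,\Sopt)=\FN{EQ}^2$. So it is the unique minimizer of the first term.
\end{proof}

\section{Conclusions}

On $\varepsilon$-stable data, the optimal $k$-means clustering survives an efficient reduction to a dimension that depends only on $k$ and $\varepsilon$. The three methods of~\cite{BZMD} all preserve costs with a number of features independent of $m$. They separate once the clustering itself must be preserved: the SVD needs no dependence on $m$, random projections need $\log m$, and feature selection needs $\sqrt m$.

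Our theorems concern the exact optimum of the reduced problem, and we have not optimized the constants. It remains open whether an efficiently computable linear map can use substantially fewer than $k/\varepsilon^3$ features, and whether the features of Theorem~\ref{thm:select} can be found in polynomial time without knowing $\Sopt$.

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:near}}

By Lemmas~\ref{lem:growth} and~\ref{lem:margin}(1), $\Phi(\cS)\le\eta M/4$. So~\eqref{eq:trace} gives, for every $a$,
\[
\sum_{T\in\cS}|T\cap S_a|\Big(1-\frac{|T\cap S_a|}{|T|}\Big)\le\frac{\eta s_a}4 .
\]
The clusters in which $S_a$ is not a strict majority thus hold at most $\eta s_a/2$ points of $S_a$. So each $S_a$ is a strict majority in some cluster. There are at most $k$ clusters, so it is a majority in exactly one, which we call $T_a$.

Let $X=T_a\cap S_a$. Then $|S_a\setminus X|\le\eta s_a/2$ and $|X|\ge5s_a/6$. The displayed inequality gives $1-|X|/|T_a|\le0.3\eta$, and hence $|T_a\setminus X|\le\eta s_a/2$.

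Let $T$ be either $T_a$ or $S_a$. The deviations of the rows of $C$ from their centroid over $T$ sum to zero on $T$. By Cauchy--Schwarz on $T\setminus X$, the centroids over $X$ and over $T$ are at squared distance at most $|T\setminus X|/|X|^2\le\eta/s_a$ times the cost of $T$ in $C$. The triangle inequality finishes the proof.\qed

\subsection*{Proof of Lemma~\ref{lem:examples}}

(1) Let $\cS$ minimize $\cF_W$ for an allowed $W$. Then $\cF(A,\cS)\le2c_0m$. For each point, add its squared distances to its centroid in $\cS$ and to its centroid in $\{S_+,S_-\}$. This sum exceeds $12c_0$ for at most $m/4$ points. It follows that $\cS$ has two clusters $T_\pm$, each of size at least $m/4$, whose centroids $\nu_\pm$ satisfy
\[
\xi:=\max\{\norm{\nu_+-\mu},\norm{\nu_-+\mu}\}\le5\sqrt{c_0}.
\]

Suppose that $p\in S_+\cap T_-$, and move it to $T_+$. The unperturbed cost changes by at most
\[
\norm{p-\nu_+}^2-\norm{p-\nu_-}^2\le-4\ip p\mu+16\xi .
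\]
The absolute changes of the off-diagonal entries of $P$ sum to at most $6$, and $D_{ij}\le16$. So the change in $\cF_W$ differs from the unperturbed change by at most $48\varepsilon$. Optimality forces
\[
\ip p\mu\le4\xi+12\varepsilon,
\]
and symmetrically for $S_-\cap T_+$. The right side is less than $1/8$, so at most $2\varepsilon m$ points are misplaced. This improves the bound on $\xi$ to $4\cdot2\varepsilon m/(m/4)=32\varepsilon$. A misplaced point would now have $|\ip p\mu|\le140\varepsilon<\varepsilon/c_0$. So there is none.

(2) Each group satisfies the hypotheses of part (1). Let $m'$ be the size of a group. If the groups are far enough apart, no minimizer of $\cF_W$ mixes them. Compared with $\{S_+,S_-\}$, a group that receives one cluster loses at least $(1-2c_0)m'$. A group that receives three or more gains at most $2c_0m'$. There are at least as many groups of the first kind as of the second. So every group receives exactly two clusters, and part (1) applies.\qed

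\end{document}
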